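\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for a Smoothing Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the accelerated stochastic gradient method of Lin, Chen and Pe\~na
for minimizing the sum of a smooth and a non-smooth convex function. We prove
their convergence theorem by adding three convexity inequalities and summing
over the iterations, with no auxiliary lemma. The algorithm and the assumptions
are unchanged, and the resulting bound is slightly smaller than theirs. The same
computation gives the convergence theorem for their smoothing method.
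\end{abstract}

\section{Introduction}

Many estimation problems in statistics and machine learning, among them the
lasso and its structured variants, have the form
\begin{equation}\label{obj}
\min_{x\in\mathbb{R}^n}\ \phi(x)\equiv f(x)+h(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, closed and
convex. When $f$ is an expected loss, one typically observes only a random
vector $G(x,\xi)$ which satisfies, in the Euclidean norm,
\begin{equation}\label{oracle}
\E G(x,\xi)=\nabla f(x),\qquad \E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2
\qquad\mbox{for all }x.
\end{equation}

With exact gradients, accelerated methods \cite{Nes83,AT,Tseng} solve
(\ref{obj}) at the rate $O(1/N^2)$. Lan \cite{Lan} and Ghadimi and Lan \cite{GL}
extended them to stochastic gradients. Lin, Chen and Pe\~na \cite{LCP} gave step
lengths which require neither $\sigma$ nor the distance to a solution, and proved
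a bound of order $1/\sqrt N+L/N^2$. Since $L$ enters only the smaller term, they
could apply Nesterov's smoothing \cite{Nes05} to $h$ and keep the rate.

The usual analysis \cite{Lan,GL,LCP} starts from the quadratic upper bound on $f$
(the descent lemma) and the three-point lemma for the proximal step. Together
these leave over a negative multiple of the squared displacement. The noise term
is then split into a part of mean zero and a part correlated with the
displacement, and the second part is absorbed by the leftover square. A condition
on consecutive step lengths and a sum of squares finish the proof. For related
algorithms there are also proofs by estimate sequences \cite{KM} and by regret
bounds for optimistic online learning \cite{Cut,JRGS}. The shortest account of
acceleration that we know is that of Kovalev and Borodich \cite[Section 4.2]{KB}
(see also \cite[Section 4.5]{survey}), who view each iteration as a gradient step
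on a rescaled function. It treats exact gradients and starts from the one-step
inequality of gradient descent, which packages the two lemmas above.

In this paper we give a proof of the main theorem of \cite{LCP} in which there is
no leftover square and the noise term is never split. It rests on one
observation. The proximal coefficient in \cite{LCP} is proportional to
$2L+N^{3/2}$, and the two summands can be used separately. The summand $2L$
turns the error from plain convexity into an exact difference of squares, so the
descent lemma is not needed. The summand $N^{3/2}$ turns the noise into a mean
zero shift of the current point, whose cost is given by Pythagoras' theorem.

The ingredients are classical. Weighting the iterations so that squared distances
telescope is the scheme of \cite{Nes83,Tseng}. The orthogonality of the noise is
used as in the analysis of unaccelerated stochastic approximation \cite{NJLS}.
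That convexity can replace the descent lemma at the price of a factor $2$ is well
known, and is used for backtracking in \cite{BCG}. What we add is the way of
combining them. We also close two small gaps in the arguments of \cite{LCP}; see
Remarks \ref{smallN} and \ref{gap}.\footnote{All references to statements and
proofs in \cite{LCP} are to the arXiv text. The journal version may differ.}

Section 2 recalls the algorithm and contains the whole proof of the main theorem.
Section 3 treats the smoothing algorithm, and Section 4 concludes.

\section{Stochastic Gradient Descent Algorithm}

Algorithm \ref{sg} is Algorithm 1 of \cite{LCP}. The coefficient
$\theta_t(2L+\kappa)$ is written there as $\gamma_tL$.

\begin{algorithm}[!ht]
\caption{The stochastic gradient method (SG) of \cite{LCP}}\label{sg}
\textbf{Input}: An integer $N\ge1$ and the constant $L$.

\textbf{Initialization}: $\kappa=N^{3/2}$, $\theta_t=\frac{2}{t+2}$ and
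$x_0=z_0=0$.

\textbf{Iterate} for $t=0,1,\dots,N$:
\begin{enumerate}
\item $y_t=(1-\theta_t)x_t+\theta_tz_t$
\item Draw a copy $\xi_t$ of $\xi$, independent of the earlier ones
\item $z_{t+1}=\argmin_x\{\ip{x}{G(y_t,\xi_t)}
      +\frac{\theta_t(2L+\kappa)}{2}\|x-z_t\|^2+h(x)\}$
\item $x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}$
\end{enumerate}
\textbf{Output}: $x_{N+1}$
\end{algorithm}

The next theorem implies Theorem 1 of \cite{LCP}, whose bound is (\ref{main})
with the additional term $2L\sigma^2/(N+2)^2$ on the right.

\begin{theorem}\label{thm1}
Assume (\ref{oracle}), let $x^*$ be a solution of (\ref{obj}), and let
$D=\|x^*-z_0\|$. For every $N\ge1$, the output of Algorithm \ref{sg} satisfies
\begin{equation}\label{main}
\E\phi(x_{N+1})-\phi(x^*)\le\frac{2D^2+\sigma^2}{(N+2)^{1/2}}
+\frac{4LD^2}{(N+2)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $u=x^*$, $g_t=\nabla f(y_t)$ and
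\[
e_t=\phi(x_t)-\phi(u),\qquad a_t=z_t-u,\qquad
b_t=a_t+\frac{g_t-G(y_t,\xi_t)}{\kappa\theta_t}.
\]
Given $\xi_0,\dots,\xi_{t-1}$, the vector $a_t$ is fixed and $b_t-a_t$ has mean
zero. Hence\footnote{The iterates are square integrable by induction, because
$\nabla f$ and proximal mappings are Lipschitz. If $h(x_0)=+\infty$, the terms
below with the factor $1-\theta_0=0$ are read as $0$.}
\begin{equation}\label{pyth}
\E\|b_t\|^2\le\E\|a_t\|^2+\frac{\sigma^2}{\kappa^2\theta_t^2}.
\end{equation}
In this notation, the optimality condition of step 3 says that some
$s_t\in\partial h(z_{t+1})$ satisfies
\begin{equation}\label{opt}
g_t+s_t=\theta_t\big[2L(a_t-a_{t+1})+\kappa(b_t-a_{t+1})\big].
\end{equation}

Since $x_{t+1}-y_t=\theta_t(a_{t+1}-a_t)$, convexity and the Lipschitz continuity
of $\nabla f$ give
\begin{align*}
f(x_{t+1})-f(y_t)
 &\le\ip{\nabla f(x_{t+1})}{x_{t+1}-y_t}\\
 &\le\theta_t\ip{g_t}{a_{t+1}-a_t}+L\theta_t^2\|a_{t+1}-a_t\|^2,\\
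f(y_t)-(1-\theta_t)f(x_t)-\theta_tf(u)
 &\le\ip{g_t}{y_t-(1-\theta_t)x_t-\theta_tu}=\theta_t\ip{g_t}{a_t},\\
h(x_{t+1})-(1-\theta_t)h(x_t)-\theta_th(u)
 &\le\theta_t\big(h(z_{t+1})-h(u)\big)\le\theta_t\ip{s_t}{a_{t+1}}.
\end{align*}
The three right-hand sides add up to
$\theta_t\ip{g_t+s_t}{a_{t+1}}+L\theta_t^2\|a_{t+1}-a_t\|^2$. Substituting
(\ref{opt}) and dividing by $\theta_t^2$, we get
\begin{equation}\label{step}
\frac{(t+2)^2e_{t+1}-t(t+2)e_t}{4}
\le L\big(\|a_t\|^2-\|a_{t+1}\|^2\big)+\kappa\ip{b_t-a_{t+1}}{a_{t+1}}.
\end{equation}

Now sum (\ref{step}) over $t=0,\dots,N$, noting that $(t+1)^2-t(t+2)=1$. Bound the
inner product by
\begin{equation}\label{sq}
\ip{b-a}{a}\le\tfrac12\|b\|^2-\tfrac12\|a\|^2\quad\mbox{if }t<N,\qquad
\ip{b-a}{a}\le\tfrac14\|b\|^2\quad\mbox{if }t=N;
\end{equation}
these are $\|b-a\|^2\ge0$ and $\|b-2a\|^2\ge0$. By (\ref{pyth}), the expected
squared norms telescope and leave
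\begin{align}
\E\Big[(N+2)^2e_{N+1}+\sum_{t=1}^Ne_t\Big]
&\le(4L+2\kappa)\|a_0\|^2
 +\frac{\sigma^2}{2\kappa}\Big[\sum_{t=0}^{N-1}(t+2)^2+\frac{(N+2)^2}{2}\Big]
 \nonumber\\
&\le(4L+2\kappa)\|a_0\|^2+(N+2)^2\frac{\sigma^2}{2\sqrt N}.\label{sum}
\end{align}
For the last line, each of the $N+1$ terms in the bracket is at most $(N+2)^2$,
and the first and last are at most half of that, so their sum is at most
$N(N+2)^2$. Finally, drop the terms $e_1,\dots,e_N\ge0$, divide by $(N+2)^2$, and
use $\kappa\le(N+2)^{3/2}$ and $4N\ge N+2$.
\end{proof}

\begin{remark}\label{smallN}
The proof in \cite{LCP} uses $(N+2)(N+3)(2N+5)\le12N^3$, which holds only for
$N\ge4$. For $N=1$ and $D=0$, even exact summation of the recursion there gives
$13\sigma^2/(18(1+L))$, which exceeds the stated bound for small $L$. The second
inequality in (\ref{sq}) is what covers this case. The assumption $N\ge1$,
implicit in \cite{LCP}, is necessary. For $N=0$, $f(x)=Lx^2/2$, $h=0$ and
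$G=Lx\pm\sigma$ with a fair sign, the error is $\sigma^2/(8L)$, which is
unbounded as $L\to0$.
\end{remark}

\section{Smoothing Stochastic Gradient Descent Algorithm}

Step 3 of Algorithm \ref{sg} can be expensive, and smoothing replaces it by an
explicit gradient step. Let $h(x)=\max_{v\in Q}v^TAx$, where $A\ne0$ and $Q$ is
nonempty, compact and convex. Let $d\ge0$ be continuous and strongly convex on $Q$
with parameter $c>0$, and let $M=\max_{v\in Q}d(v)$. For $\mu>0$ define
\[
h_\mu(x)=\max_{v\in Q}\{v^TAx-\mu d(v)\},\qquad\phi_\mu=f+h_\mu,
\]
and let $v_\mu(x)$ be the maximizer. From $0\le d\le M$ we have
\begin{equation}\label{sandwich}
\phi_\mu\le\phi\le\phi_\mu+\mu M.
\end{equation}
As in \cite{LCP}, we use Theorem 1 of \cite{Nes05}: the function $h_\mu$ is convex
and differentiable, and its gradient $A^Tv_\mu(x)$ is Lipschitz with constant
$\|A\|^2/(c\mu)$, where $\|A\|$ is the operator norm.

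\begin{algorithm}[!ht]
\caption{The smoothing stochastic gradient method (SSG) of \cite{LCP}}\label{ssg}
Run Algorithm \ref{sg} with $f$, $h$, $G(x,\xi)$ and $L$ replaced, in this order, by
\[
\phi_\mu,\qquad 0,\qquad G(x,\xi)+A^Tv_\mu(x),\qquad
L_\mu=L+\frac{\|A\|^2}{c\mu}.
\]
\end{algorithm}

The following statement implies Theorem 2 of \cite{LCP}, which has
$4D^2+2\sigma^2$ in both places where we have $4D^2$.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, the output of Algorithm \ref{ssg}
with $\mu=\|A\|/(N+2)$ satisfies
\[
\E\phi(x_{N+1})-\phi(x^*)\le\frac{2D^2+\sigma^2}{(N+2)^{1/2}}
+\frac{4LD^2}{(N+2)^2}+\frac{\|A\|}{N+2}\Big(M+\frac{4D^2}{c}\Big).
\]
\end{theorem}

The point $x^*$ need not minimize $\phi_\mu$, so we need (\ref{main}) for an
arbitrary comparison point. We obtain it by using (\ref{step}) a second time, with
$u=x_t$. For exact gradients this choice gives a known energy inequality; see
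\cite[Lemma 3.2(i)]{BBW} and the references there.

\begin{lemma}\label{any}
Assume (\ref{oracle}) and let $h=0$. Then (\ref{main}) holds with any
$u\in\mathbb{R}^n$ in place of $x^*$ and with $D=\|u-z_0\|$, whether or not $\phi$
has a minimizer.
\end{lemma}

\begin{proof}
Let $e_t=\phi(x_t)-\phi(u)$, which is integrable because $\phi$ grows at most
quadratically. The derivation of (\ref{sum}) did not use the optimality of $u$, so
it remains to cancel $\sum_te_t$, which may now be negative.

Inequality (\ref{step}) holds for every outcome and every comparison point, and
(\ref{pyth}) only requires that point to be determined by
$\xi_0,\dots,\xi_{t-1}$. For $1\le t\le N$ we apply both at the point $x_t$,
together with the first inequality of (\ref{sq}). Put $p_t=\E\|z_t-x_t\|^2$. Since
$z_{t+1}-x_t=\frac{t+2}{t}(z_{t+1}-x_{t+1})$, the result is
\[
\E(e_{t+1}-e_t)\le(4L+2\kappa)\Big(\frac{p_t}{(t+2)^2}-\frac{p_{t+1}}{t^2}\Big)
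+\frac{\sigma^2}{2\kappa}.
\]
After multiplication by $t$, the large parenthesis is at most
$\frac{p_t}{t}-\frac{p_{t+1}}{t+1}$. Moreover $p_1=0$, because $x_1=z_1$. Summing
and using $\sum_{t=1}^Nt\le N^2$, we find
\[
\E\Big[Ne_{N+1}-\sum_{t=1}^Ne_t\Big]\le N\frac{\sigma^2}{2\sqrt N}.
\]
Adding this to (\ref{sum}) gives
\[
\E e_{N+1}\le\frac{(4L+2\kappa)D^2}{(N+2)^2+N}+\frac{\sigma^2}{2\sqrt N},
\]
which implies (\ref{main}) as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The stochastic gradient in Algorithm \ref{ssg} has the same error as $G$, so it
satisfies (\ref{oracle}) for $\phi_\mu$. By (\ref{sandwich}) and Lemma \ref{any}
with $u=x^*$,
\begin{align*}
\E\phi(x_{N+1})-\phi(x^*)
&\le\mu M+\E\phi_\mu(x_{N+1})-\phi_\mu(x^*)\\
&\le\mu M+\frac{2D^2+\sigma^2}{(N+2)^{1/2}}+\frac{4L_\mu D^2}{(N+2)^2}.
\end{align*}
Now insert $\mu=\|A\|/(N+2)$ and $L_\mu=L+(N+2)\|A\|/c$.
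\end{proof}

\begin{remark}\label{gap}
In \cite{LCP}, Theorem 1 is applied directly to $\phi_\mu$ and $x^*$. Its proof
enlarges the coefficient of $\E e_t$ and so needs $\E e_t\ge0$, which can fail
when $x^*$ does not minimize $\phi_\mu$. Lemma \ref{any} justifies this step. It
plays no part in the proof of Theorem \ref{thm1}.
\end{remark}

\section{Conclusion}

Both convergence theorems of Lin, Chen and Pe\~na follow from the single
inequality (\ref{step}), in which smoothness and noise occupy separate terms. This
inequality uses only convexity, the Lipschitz condition and the optimality
condition of the proximal step. The resulting bounds hold for every $N\ge1$ and
contain no product of the variance with the Lipschitz constant.

\begin{thebibliography}{99}

\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods
for convex and conic optimization. \emph{SIAM J. Optim.}, 16:697--725, 2006.

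\bibitem{BBW} H.~H. Bauschke, M.~N. Bui, and X.~Wang. Applying FISTA to
optimization problems (with or) without minimizers. arXiv:1811.09313, 2018.

\bibitem{BCG} S.~Becker, E.~Cand\`es, and M.~Grant. Templates for convex cone
problems with applications to sparse signal recovery. \emph{Math. Program.
Comput.}, 3:165--218, 2011.

\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch conversions, optimism, and
acceleration. arXiv:1903.00974, 2019.

\bibitem{survey} A.~V. Gasnikov et al. How to look inside the black box: a survey
of Yu.~E. Nesterov's contributions. arXiv:2611.07114, 2026.

\bibitem{GL} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms
for strongly convex stochastic composite optimization I: a generic algorithmic
framework. \emph{SIAM J. Optim.}, 22:1469--1492, 2012.

\bibitem{JRGS} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler
approach to accelerated optimization: iterative averaging meets optimism. In
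\emph{ICML}, 2020.

\bibitem{KB} D.~Kovalev and E.~Borodich. On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and
optimal algorithms. arXiv:2411.14601, 2024.

\bibitem{KM} A.~Kulunchakov and J.~Mairal. Estimate sequences for stochastic
composite optimization: variance reduction, acceleration, and robustness to noise.
arXiv:1901.08788, 2019.

\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization.
\emph{Math. Program.}, 133:365--397, 2012.

\bibitem{LCP} Q.~Lin, X.~Chen, and J.~Pe\~na. A smoothing stochastic gradient
method for composite optimization. arXiv:1008.5204, 2010. Journal version:
\emph{Optim. Methods Softw.}, 29(6):1281--1301, 2014.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming. \emph{SIAM J.
Optim.}, 19:1574--1609, 2009.

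\bibitem{Nes83} Yu.~Nesterov. A method of solving a convex programming problem
with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem{Nes05} Yu.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103:127--152, 2005.

\bibitem{Tseng} P.~Tseng. On accelerated proximal gradient methods for
convex-concave optimization. Manuscript, 2008.

\end{thebibliography}
\end{document}
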